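# Higher-Order Horn Constraints Are Decidable over a Background Theory Only If Finite Abstraction Is Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-order monadic shallow linear (MSL) Horn constraints are decidable because each instance observes its data through a finite automaton. We show that, when clauses of all simple types are allowed, decidability always has an explanation of this kind. Let $T$ be any first-order theory over a finite, one-sorted signature; neither equality nor negation need be available in constraints. If satisfiability of higher-order Horn clauses modulo $T$ is decidable, then every satisfiable instance is satisfiable over a finite abstraction of a model of $T$. Together with two enumerability conditions, this characterises the theories for which the problem is decidable. It follows that, in every decidable extension of higher-order MSL by relations on first-order trees, each satisfiable instance has a satisfiable regular over-approximation. Adding a tree-automatic relation preserves decidability exactly when the relation is recognisable. The proof uses a two-line higher-order program that makes an opponent answer equality queries.

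## 1 Introduction

A class of constraints for program verification is determined by two choices: the shape of its formulas and the theory of its data. Higher-order constrained Horn clauses (HoCHC) fix the first choice and leave the second open [Cathcart Burn et al. 2018; Ong and Wagner 2019]. Which choices of data make satisfiability decidable?

This paper answers that question for arbitrary first-order theories over a finite, one-sorted signature.

### 1.1 Decidability by finite abstraction

Over a finite structure, every type has finitely many values, so satisfiability can be decided by computing least fixed points. Ong and Wagner [2019] obtain a decidable arithmetic fragment by reducing it to this case. Jochems, Jones and Ramsay [2023] extend the MSL class of Weidenbach [1999] to higher order and show that it is interreducible with higher-order model checking. Their data are trees, but their decision procedure ends with a finite tree automaton.

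At first order, decidability goes further. Seidl and Reuß [2011] show that the class $\mathcal H_1$, a reformulation of MSL, stays decidable when clause bodies contain disequalities between arbitrary terms. Finite automata cannot account for this. The clause $x\neq x\Rightarrow\mathsf{false}$ is satisfiable, but it becomes unsatisfiable under any over-approximation that confuses two distinct trees.

One might hope for a similar advance at higher order, from disequalities or from some more carefully chosen constraint. We show that no background theory provides one.

### 1.2 Contributions of this paper

A *finite abstraction* replaces the individual data values by finitely many abstract values and over-approximates the operations and relations on them (Definition 2.2). Throughout, predicates may have any simple type.

**I. Decidability forces finite abstractions.** Suppose one instance is satisfiable modulo $T$, but over no finite abstraction of a model of $T$. Then satisfiability modulo $T$ is $\Pi^0_1$-hard, already at an order that exceeds the order of that instance by an absolute constant (Theorem 5.2). We assume nothing else about $T$.

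**II. A characterisation.** Satisfiability modulo $T$ is decidable if and only if three conditions hold (Theorem 5.4):

- finite abstraction is complete for $T$;
- the finite abstractions of models of $T$ can be enumerated;
- the existential positive consequences of $T$ can be enumerated.

**III. Maximality of higher-order MSL.** Extend higher-order MSL, with first-order constructors, by finitely many relations on trees. If the extension is decidable, then every satisfiable instance stays satisfiable when the new relations are enlarged to suitable recognisable ones, which MSL can already define (Theorem 6.2). For tree-automatic relations, and for relations supplied together with their complements, the extension is decidable exactly when the relations are themselves recognisable (Corollaries 6.3 and 6.4). In particular, disequality over an infinite set of trees makes it undecidable.

**IV. Limits of the result.** In general, "can be enlarged to a recognisable relation" cannot be improved to "is recognisable". We construct a non-regular predicate whose addition preserves decidability (Proposition 6.5).

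### 1.3 Wider significance

A standard way to verify a higher-order program is to abstract its data and then run a higher-order model checker [Kobayashi et al. 2011]. The abstraction step is usually regarded as a concession. Our result shows that the method, with an exhaustive search for abstractions, is complete for every background theory that admits any complete method. It even suffices to abstract each value separately, without recording relationships between values.

The result also narrows the search for new decidable classes. A class that goes beyond finite abstraction must restrict the clauses or their types, as initial limit Datalog does [Cathcart Burn et al. 2021]. Restricting the background theory alone cannot work.

Finally, undecidability proofs become short. One exhibits a satisfiable instance with no finite abstraction, and a single clause is often enough.

### 1.4 Outline

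Section 2 introduces the logic and its abstractions. Section 3 presents the program at the centre of the proof. Section 4 uses it to define a weak comparison on Church numerals, and Section 5 derives the main theorems. Section 6 treats MSL, and Section 7 discusses related work. Two routine proofs are in the appendix.

## 2 Higher-Order Constrained Horn Formulas

Fix a finite first-order signature $\Sigma$ with function symbols $f$ (including constants) and relation symbols $R$. Structures are non-empty. Equality is available only if it is one of the relations.

**Types and terms.** The types are
$$\sigma ::= \iota\mid\rho,\qquad \rho ::= o\mid\sigma\to\rho .$$
Base types have order $0$, and $\mathrm{ord}(\sigma\to\rho)=\max(\mathrm{ord}(\sigma)+1,\mathrm{ord}(\rho))$. The terms are
$$s,t ::= x\mid f(\bar t)\mid R(\bar t)\mid\mathsf{true}\mid\mathsf{false}\mid s\wedge t\mid s\vee t\mid\exists x{:}\iota.\,s\mid s\,t\mid\lambda x{:}\sigma.\,s\mid\mu x{:}\rho.\,s ,$$
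with the usual simple typing. Terms of type $\iota$ are thus ordinary first-order terms. The *order* of a term is the greatest order of the type of a subterm. A *goal* is a closed term of type $o$. A *first-order goal* is an existential positive sentence of $\Sigma$.

**Semantics.** In a structure $\mathfrak A$ with universe $A$, the type $\iota$ denotes $A$, discretely ordered, and $o$ denotes $\{0\le 1\}$. Function types denote the Scott-continuous functions. Each $\rho$ then denotes a complete lattice, and $\mu$ denotes the least fixed point. When $\mathfrak A$ is clear, we write a term for its denotation.

**Sets.** We represent a set $C$ of values by the quantifier
$$[C]=\lambda k.\bigvee_{x\in C}k\,x .$$
Sets of individuals have type $E=(\iota\to o)\to o$. The terms $\emptyset=\lambda k.\,\mathsf{false}$ and $C\cup x=\lambda k.\,C\,k\vee k\,x$ give the empty set and insertion. This representation provides no membership test.

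**Numerals.** We write $\underline m$ for the Church numeral of $m$ at a type $N_\rho=(\rho\to\rho)\to\rho\to\rho$. Addition and multiplication are definable at each $N_\rho$. We often need the same number at several types. A numeral variable therefore stands for a finite vector of variables, one for each type at which it is used, and $\underline m$ stands for the corresponding vector. The notation for sets extends to vectors by currying.

Let $s\langle m\rangle$ be the term obtained from $s$ by replacing each $\mu x.\,t$ with $m\,(\lambda x.\,t)\,\bot$, where $\bot=\lambda\bar y.\,\mathsf{false}$.

**Lemma 2.1 (Unfolding).**

1. *The denotation of $s\langle\underline m\rangle$ increases with $m$, and its supremum is the denotation of $s$. This remains true if $\exists$ is read as ranging over a fixed subset of the universe.*
2. *If $H:o$ has only free variables of type $\iota$, then the $\beta$-normal form $H_m$ of $H\langle\underline m\rangle$ is an existential positive first-order formula.*

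The proof is in Appendix A.

### 2.1 Decision problems

An instance of HoCHC consists of finitely many clauses $\forall\bar y.\,H\Rightarrow P\,\bar y$, with distinct variables $\bar y$, and a clause $H_0\Rightarrow\mathsf{false}$. Satisfiability over a structure is the same in the standard and the continuous semantics [Ong and Wagner 2019, Section V]. In the continuous semantics, an instance is satisfiable exactly when $H_0$ is false in the least solution of the other clauses.

Writing that solution with $\mu$ turns the instance into a goal. Conversely, lambda lifting turns a goal into an instance. We therefore work with goals. We call $G$ *safe in* $\mathfrak A$ if it is false in $\mathfrak A$, that is, if the corresponding instance is satisfiable.

For a first-order theory $T$, the problem $\mathrm{HoCHC}(T)$ asks whether a given goal is safe in some model of $T$. By Lemma 2.1, elementarily equivalent structures satisfy the same goals. So the problem $\mathrm{HoCHC}(\mathfrak A)$ for a single structure is the case $T=\mathrm{Th}(\mathfrak A)$.

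### 2.2 Finite abstractions

The following is the finite case of abstract interpretation [Cousot and Cousot 1977].

**Definition 2.2.** A finite $\Sigma$-structure $\mathfrak B$ is a *finite abstraction* of $\mathfrak A$ if there is a map $\gamma:B\to\mathcal P(A)$ such that:

- (A1) the sets $\gamma(\beta)$ cover $A$;
- (A2) if $a_i\in\gamma(\beta_i)$ for all $i$, then $f^{\mathfrak A}(\bar a)\in\gamma(f^{\mathfrak B}(\bar\beta))$;
- (A3) if $a_i\in\gamma(\beta_i)$ for all $i$ and $\bar a\in R^{\mathfrak A}$, then $\bar\beta\in R^{\mathfrak B}$.

*Finite abstraction is complete for $T$* if every goal that is safe in some model of $T$ is safe in a finite abstraction of some model of $T$.

**Lemma 2.3.** *Let $\mathfrak B$ and $\gamma$ be as above, and let $H(\bar x):o$ have only free variables of type $\iota$. If $a_i\in\gamma(\beta_i)$ for all $i$ and $\mathfrak A\models H(\bar a)$, then $\mathfrak B\models H(\bar\beta)$.*

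*Proof.* By Lemma 2.1 we may assume that $H$ is existential positive. Use induction, with (A2) for terms, (A3) for atoms and (A1) for quantifiers. ∎

Thus safety in a finite abstraction certifies safety in $\mathfrak A$.

### 2.3 Example: graph colouring

Let $\mathfrak A$ be a loopless graph with edge relation $\mathsf{Adj}$. The goal $\exists x.\,\mathsf{Adj}(x,x)$ is safe in $\mathfrak A$. It is safe in some finite abstraction exactly when $\mathfrak A$ has finite chromatic number.

Our theorem must therefore yield undecidability over every loopless graph of infinite chromatic number. The clauses cannot test equality or non-adjacency, and the graph need not contain any short cycles. The next section shows how to compute in such a setting.

## 3 Equality Queries Answered by an Opponent

An *oracle* is a value of type $O=\iota\to E$. Given $y$, it offers elements that may be used in place of $y$. A *task* is a value of type $S=O\to o$. For the graph example, a suitable task is
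$$\lambda b.\ \exists x.\ b\,x\,(\lambda y.\ b\,x\,(\lambda z.\ \mathsf{Adj}(y,z))),$$
which succeeds if the oracle confuses the two ends of an edge.

Define an oracle $\mathsf{top}=\lambda y\,k.\,\mathsf{true}$ and a term $W:S\to S$ by
$$
\begin{aligned}
W\,r\,b&=L\ \emptyset,\quad\text{where}\\
L&=\mu L.\,\lambda C.\ r\,\big(\lambda y\,k.\ b\,y\,k\wedge(C\,k\vee L\,(C\cup y))\big).
\end{aligned}
$$
We write $b_C$ for the oracle passed to $r$ in the second line.

To read $W^n\,r\ \mathsf{top}$, think of a game in which we resolve disjunctions and an opponent resolves conjunctions. Each application of $W$ provides one bucket $C$. When the task asks about $y$, the opponent names a bucket, claiming that its contents all equal $y$. We may then continue with any element of that bucket. Alternatively, we may put $y$ into the bucket and restart, emptying the buckets nested inside it.

If the task involves at most $n$ values, the opponent can answer truthfully and we gain nothing. On the other hand, we can restart whenever the opponent names a bucket that does not yet contain $y$. Over a finite set of values, this eventually forces the answers to follow a fixed finite colouring. The next two lemmas make these observations precise.

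**Definition 3.1.** A task $r$ is *refuted by* $Y\subseteq A$ if $r\,b=0$ for every oracle $b$ such that $b\,y\le[\{y\}]$ for all $y\in Y$.

**Lemma 3.2.** *If $r$ is refuted by a set of at most $n$ elements, then $W^n\,r\ \mathsf{top}=0$.*

*Proof.* We show that if $r$ is refuted by $Y\cup\{a\}$, then $W\,r$ is refuted by $Y$. Applying this $n$ times, with arbitrary $a$ once the set is empty, shows that $W^n r$ is refuted by the empty set. This gives the result.

Suppose $b\,y\le[\{y\}]$ for all $y\in Y$. Let $L_0=\bot,L_1,\dots$ be the Kleene iterates of $L$. We prove by induction on $j$ that $L_j\,C=0$ for both $C=[\emptyset]$ and $C=[\{a\}]$.

We have $L_{j+1}\,C=r\,b_C$, where $b_C$ is formed using $L_j$. For $y\in Y$ we have $b_C\,y\le b\,y\le[\{y\}]$. For the element $a$,
$$b_C\,a\,k\ \le\ C\,k\vee L_j\,[\{a\}]\ =\ C\,k\ \le\ k\,a .$$
Hence $r\,b_C=0$, which completes the induction. Taking the supremum gives $W\,r\,b=0$. ∎

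**Definition 3.3.** Let $X\subseteq A$ be finite and let $h$ be a colouring of $X$. An oracle $b$ is *$h$-coarse* if $k\,y'\le b\,y\,k$ for all $k$ and all $y,y'\in X$ with $h(y)=h(y')$. A task $r$ *tolerates $c$ colours on $X$* if $r\,b=1$ whenever $b$ is $h$-coarse for some colouring $h$ of $X$ with at most $c$ colours.

**Lemma 3.4.** *If $r$ tolerates $2^n$ colours on some finite set $X$, then $W^n\,r\ \mathsf{top}=1$.*

*Proof.* The oracle $\mathsf{top}$ is coarse for the constant colouring. It therefore suffices to show that if $r$ tolerates $2c$ colours on $X$, then $W\,r$ tolerates $c$ colours on $X$.

Let $b$ be $h$-coarse, where $h$ has at most $c$ colours. We prove $L\,[C]=1$ for every $C\subseteq X$, by induction on $|X\setminus C|$. Let $h'(y)$ record both $h(y)$ and whether $y\in C$. This colouring has at most $2c$ colours.

We claim that $b_{[C]}$ is $h'$-coarse. Suppose $h'(y)=h'(y')$ and $k\,y'=1$. Then $b\,y\,k=1$, because $b$ is $h$-coarse. There are two cases for the other conjunct.

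- If $y\in C$, then $y'\in C$, so $[C]\,k=1$.
- If $y\notin C$, then $L\,[C\cup\{y\}]=1$ by the induction hypothesis.

In both cases $b_{[C]}\,y\,k=1$, which proves the claim. Hence $L\,[C]=r\,b_{[C]}=1$. The case $C=\emptyset$ gives $W\,r\,b=1$. ∎

## 4 From a Goal to a Comparison on Numerals

We now turn an arbitrary goal into a family of tasks and play them against different numbers of buckets.

**Theorem 4.1.** *From a goal $G$ one can compute a closed term $\mathsf{Gap}$ with the following properties in every structure $\mathfrak A$. Write $m\gg n$ if $\mathsf{Gap}\ \underline m\ \underline n$ is true in $\mathfrak A$.*

1. *If $G$ is safe in $\mathfrak A$, then $\gg$ is irreflexive.*
2. *If $G$ is true in every finite abstraction of $\mathfrak A$, then for each $n$ we have $m\gg n$ for all sufficiently large $m$.*

Informally, $m\gg n$ says that the $m$-th unfolding of $G$ beats an opponent who has enough buckets to answer truthfully for the $n$-th unfolding.

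### 4.1 The construction

**Existentials.** Following the treatment of existentials by Jochems et al. [2023, Section 3.2], define
$$\mathsf{Ex}=\mu e.\,\lambda p.\ (\exists x.\,p\,x)\vee\bigvee_{f\in\Sigma}e\,(\lambda x_1.\cdots e\,(\lambda x_l.\ p\ f(\bar x))\cdots),$$
where $l$ is the arity of $f$. Let $G'$ be $G$ with each $\exists x.\,H$ replaced by $\mathsf{Ex}\,(\lambda x.\,H)$.

If $\exists$ ranges over a subset $B_0$ of a structure, then $\mathsf{Ex}$ ranges over the substructure generated by $B_0$. Hence:

> $(\ast)$ In a structure generated by $B_0$, the goal $G$ has the same truth value as $G'$ with $\exists$ restricted to $B_0$.

In particular, $G$ and $G'$ are equivalent in every structure. Let $\varphi_m$ be the first-order goal $G'_m$ of Lemma 2.1.

**The oracle transformation.** Put $\iota^\flat=E$ and $o^\flat=o$. Using fresh variables $q:E$ and $b:O$, define
$$
\begin{aligned}
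f(t_1,\dots,t_l)^\flat&=\lambda k.\ t_1^\flat(\lambda y_1.\cdots t_l^\flat(\lambda y_l.\ b\ f(\bar y)\ k)\cdots),\\
R(t_1,\dots,t_l)^\flat&=t_1^\flat(\lambda y_1.\cdots t_l^\flat(\lambda y_l.\ R(\bar y))\cdots),\\
(\exists x.\,H)^\flat&=q\,(\lambda y.\ (\lambda x.\,H^\flat)\,(b\,y)).
\end{aligned}
$$
The transformation is homomorphic on all other constructs, and variables receive the transformed types. It draws witnesses from $q$ and passes every value through the oracle.

**The size transformation.** Put $\iota^\sharp=o^\sharp=N_S$. Using a numeral variable $n$, define on $\mu$-free terms
$$
\begin{gathered}
\mathsf{true}^\sharp=\mathsf{false}^\sharp=\underline 0,\qquad (s\wedge t)^\sharp=(s\vee t)^\sharp=s^\sharp+t^\sharp,\\
f(\bar t)^\sharp=\underline 1+\textstyle\sum_i t_i^\sharp,\qquad R(\bar t)^\sharp=\sum_i t_i^\sharp,\qquad(\exists x.\,H)^\sharp=n\cdot((\lambda x.\,H^\sharp)\,\underline 1),
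\end{gathered}
$$
and homomorphically otherwise.

For a first-order formula $\varphi$, let $|\varphi|_n$ be the number given by the same equations, with each variable counting $1$. Put $\mathrm{sz}(n)=|\varphi_n|_n$.

Both transformations commute with substitution, so they preserve $\beta$-equality. Both send Church numerals to Church numerals. Define
$$\mathsf{Run}\ m\ q=\lambda b.\ (G'\langle m\rangle)^\flat,\qquad \mathsf{Size}\ n=(G'\langle n\rangle)^\sharp .$$
Then
$$\mathsf{Run}\ \underline m\ q=_\beta\lambda b.\,\varphi_m^\flat,\qquad \mathsf{Size}\ \underline n=_\beta\underline{\mathrm{sz}(n)}.$$

For $Q\subseteq A$, let $r_{m,Q}$ be the task $\mathsf{Run}\ \underline m\ [Q]$. It increases with $Q$. It also increases with $m$, by Lemma 2.1, because $(G'\langle\underline m\rangle)^\flat=(G'^\flat)\langle\underline m\rangle$.

**The comparison.** Define
$$\mathsf{Pick}\ g\ m\ K=m\ \big(\lambda K'\,C.\ g\,(\lambda x.\ K'\,(C\cup x))\big)\ K\ \emptyset .$$
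Unfolding the numeral gives
$$\mathsf{Pick}\ [D]\ \underline m\ K=\bigvee_{x_1,\dots,x_m\in D}K\,[\{x_1,\dots,x_m\}].$$
Finally, let
$$\mathsf{Gap}\ m\ n=\mathsf{Pick}\ (\lambda k.\,\exists x.\,k\,x)\ m\ \big(\lambda q.\ \mathsf{Size}\ n\ W\ (\mathsf{Run}\ m\ q)\ \mathsf{top}\big).$$
Thus $m\gg n$ holds exactly when $W^{\mathrm{sz}(n)}\,r_{m,Q}\ \mathsf{top}=1$ for some $Q=\{a_1,\dots,a_m\}\subseteq A$, where the $a_i$ need not be distinct.

### 4.2 Safety gives irreflexivity

*Proof of Theorem 4.1(1).* Fix $m$ and a set $Q$ with $|Q|\le m$. For an existential positive formula $\varphi$ and an assignment $\alpha$ in $A$, define a set $Y(\varphi,\alpha)\subseteq A$ as follows.

- For $\mathsf{true}$ and $\mathsf{false}$, it is empty.
- For $R(\bar t)$, it consists of the values under $\alpha$ of all subterms of $\bar t$.
- For $\wedge$ and $\vee$, it is the union of the two sets.
- For $\exists x.\,\psi$, it is $\bigcup_{a\in Q}Y(\psi,\alpha[x\mapsto a])$.

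By induction, $|Y(\varphi,\alpha)|\le|\varphi|_m$.

Suppose $b\,y\le[\{y\}]$ for all $y\in Y(\varphi,\alpha)$. Evaluate transformed terms with $q=[Q]$ and with each variable $x$ bound to $b\,\alpha(x)$. We claim that $\varphi^\flat$ is at most the truth value of $\varphi$ under $\alpha$.

For an atom, induction on its subterms $t$ gives $t^\flat\le b\,t^\alpha\le[\{t^\alpha\}]$, where $t^\alpha$ is the value of $t$ under $\alpha$. The claim for the atom follows by monotonicity. The connectives are immediate. The term $(\exists x.\,\psi)^\flat$ is the disjunction over $a\in Q$ of $\psi^\flat$ with $x$ bound to $b\,a$, so the induction hypothesis applies to each disjunct.

Since $G$ is safe, $\varphi_m$ is false in $\mathfrak A$. By the claim, $r_{m,Q}$ is refuted by a set of at most $\mathrm{sz}(m)$ elements. Lemma 3.2 gives $W^{\mathrm{sz}(m)}\,r_{m,Q}\ \mathsf{top}=0$. As $Q$ was arbitrary, $m\gg m$ fails. ∎

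### 4.3 Failure of abstraction gives unboundedness

*Proof of Theorem 4.1(2).* Fix $n$ and let $c=2^{\mathrm{sz}(n)}$.

*Each colouring gives an abstraction.* Let $h:A\to\{1,\dots,c\}$, and put $\gamma(U)=h^{-1}(U)$ for $U\subseteq h(A)$. Make the subsets of $h(A)$ into a structure by setting
$$f(U_1,\dots,U_l)=\{\,h(f^{\mathfrak A}(\bar a)) : a_i\in\gamma(U_i)\text{ for all }i\,\},$$
and by letting $R(\bar U)$ hold when $R^{\mathfrak A}$ meets $\gamma(U_1)\times\dots\times\gamma(U_l)$. Let $\mathfrak B_h$ be the substructure generated by the singletons.

Conditions (A1)–(A3) hold by construction, so $G$ is true in $\mathfrak B_h$. By $(\ast)$ and Lemma 2.1, some $\varphi_m$ is true in $\mathfrak B_h$ with $\exists$ restricted to singletons.

*An oracle simulates this abstraction.* Let $b_h\,y=[\gamma(\{h(y)\})]$. Evaluate transformed terms with $b=b_h$ and $q=[A]$. For an assignment $\eta$ in $\mathfrak B_h$, bind each variable $x$ to $[\gamma(\eta(x))]$.

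Induction on first-order terms gives $t^\flat=[\gamma(t^\eta)]$. Hence $R(\bar t)^\flat$ is the truth value of $R(\bar t)$ in $\mathfrak B_h$. A transformed quantifier ranges over the values $b_h\,y$, which correspond exactly to the singletons. Therefore $r_{m,A}\,b_h=1$.

*Finitely many elements suffice.* For finite $X\subseteq A$, define
$$b_{h,X}\,y=\begin{cases}[\{y'\in X: h(y')=h(y)\}]&\text{if }y\in X,\\ [\emptyset]&\text{otherwise.}\end{cases}$$
The pair $([A],b_h)$ is the directed supremum of the pairs $([X],b_{h,X})$. By continuity, $r_{m,X}\,b_{h,X}=1$ for some finite $X$.

*One choice serves all colourings.* We have shown that the sets
$$\mathcal U_{m,X}=\{\,h : r_{m,X}\,b_{h,X}=1\,\}$$
cover the compact space $\{1,\dots,c\}^A$. Each is open, since membership depends only on the restriction of $h$ to $X$. They increase with $m$ and $X$. Hence some $\mathcal U_{m_0,X}$, with $X$ non-empty, is the whole space.

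Let $m\ge\max(m_0,|X|)$. Every colouring of $X$ with at most $c$ colours extends, after renaming colours, to some $h:A\to\{1,\dots,c\}$. Every oracle that is coarse for it lies above $b_{h,X}$. So $r_{m,X}$ tolerates $c$ colours on $X$, and Lemma 3.4 gives $W^{\mathrm{sz}(n)}\,r_{m,X}\ \mathsf{top}=1$. Since $X$ can be written as $\{a_1,\dots,a_m\}$, we have $m\gg n$. ∎

## 5 Decidability and Completeness of Finite Abstraction

### 5.1 Reducing Diophantine equations to satisfiability

Theorem 4.1 gives no bound on how large $m$ must be. None is needed, because we use the numbers only as names that can be certified to be distinct. The pigeonhole principle then yields an exact comparison.

By an *equation* we mean $p(\bar z)=p'(\bar z)$, where $p$ and $p'$ are polynomials with coefficients in $\mathbb N$. Solvability of equations over $\mathbb N$ is $\Sigma^0_1$-complete [Matiyasevich 1993].

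**Theorem 5.1.** *There is an absolute constant $d$ with the following property. From a goal $G$ and an equation $e$ one can compute a goal $G_e$, of order at most $\mathrm{ord}(G)+d$, such that for every structure $\mathfrak A$:*

1. *if $G$ is safe in $\mathfrak A$ and $e$ has no solution, then $G_e$ is safe in $\mathfrak A$;*
2. *if $G$ is true in every finite abstraction of $\mathfrak A$ and $e$ has a solution, then $G_e$ is true in $\mathfrak A$.*

*Proof.* At any vector of numeral types, the term
$$\mathsf{Nat}=\mu g.\,\lambda k.\ k\ \underline 0\vee g\,(\lambda n.\ k\,(n+\underline 1))$$
denotes $[\{\underline m:m\in\mathbb N\}]$. Let $\nu$ be a vector containing the numeral types needed by both arguments of $\mathsf{Gap}$. Define
$$
\begin{aligned}
\mathsf{Step}\ C\ K\ F&=C\,\big(\lambda x.\ F\,(\lambda y.\ \mathsf{Gap}\ x\ y)\wedge K\,(\lambda k.\ F\,k\wedge k\,x)\big),\\
\mathsf{Le}\ u\ v&=\mathsf{Pick}\ \mathsf{Nat}\ v\ \big(\lambda C.\ u\ (\mathsf{Step}\ C)\ (\lambda F.\,\mathsf{true})\ (\lambda k.\,\mathsf{true})\big).
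\end{aligned}
$$
Here $C$ and $F$ have type $(\nu\to o)\to o$. Both $u$ and $v$ have type $N_\kappa$, where $\kappa=((\nu\to o)\to o)\to o$.

The argument $F$ quantifies universally over the elements chosen so far. Unfolding the numerals shows that $\mathsf{Le}\ \underline u\ \underline v$ is true exactly when there are
$$n_1,\dots,n_v\in\mathbb N\quad\text{and}\quad x_1,\dots,x_u\in\{n_1,\dots,n_v\}\quad\text{with }x_j\gg x_i\text{ for all }i<j .$$

If $G$ is safe in $\mathfrak A$, then the $x_i$ are distinct by Theorem 4.1(1). In that case $\mathsf{Le}\ \underline u\ \underline v$ implies $u\le v$.

If $G$ is true in every finite abstraction of $\mathfrak A$, then Theorem 4.1(2) provides an infinite sequence with $n_j\gg n_i$ for all $i<j$. In that case $u\le v$ implies $\mathsf{Le}\ \underline u\ \underline v$.

Both claims therefore hold for
$$G_e=\mathsf{Nat}\,\big(\lambda z_1.\cdots\mathsf{Nat}\,(\lambda z_j.\ \mathsf{Le}\ p(\bar z)\ p'(\bar z)\wedge\mathsf{Le}\ p'(\bar z)\ p(\bar z))\cdots\big),$$
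where the polynomials are evaluated at type $N_\kappa$.

Every type in $G_e$ is obtained from fixed types and types in $G$ by substituting $E$ or $N_S$ for base types, and then forming argument types a bounded number of times. The lengths of vectors and the polynomials do not affect the order. This gives $d$. ∎

**Theorem 5.2.** *Let $T$ be a first-order theory over $\Sigma$. Suppose a goal $G$ is safe in some model of $T$, but true in every finite abstraction of every model of $T$. Then $\mathrm{HoCHC}(T)$ is $\Pi^0_1$-hard, already for goals of order at most $\mathrm{ord}(G)+d$.*

*Proof.* If $e$ has no solution, then $G_e$ is safe in any model in which $G$ is safe. If $e$ has a solution, then $G_e$ is true in every model of $T$. ∎

### 5.2 The characterisation

To obtain a converse, we first show that being a finite abstraction is itself a satisfiability question.

**Lemma 5.3.** *From a finite structure $\mathfrak B$ one can compute a goal that is safe in $\mathfrak A$ exactly when $\mathfrak B$ is a finite abstraction of $\mathfrak A$.*

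*Proof.* Let $\mathsf{Ref}$ take one argument $C_\beta:E$ for each $\beta\in B$. Write $\bar C\cup(\beta,y)$ for insertion of $y$ into $C_\beta$. Define $\mathsf{Ref}$ by the clauses
$$
\begin{aligned}
\exists x.\ \textstyle\bigwedge_{\beta\in B}\mathsf{Ref}\,(\bar C\cup(\beta,x))&\ \Rightarrow\ \mathsf{Ref}\ \bar C,\\
C_{\beta_1}(\lambda y_1.\cdots C_{\beta_l}(\lambda y_l.\ \mathsf{Ref}\,(\bar C\cup(f^{\mathfrak B}(\bar\beta),f(\bar y))))\cdots)&\ \Rightarrow\ \mathsf{Ref}\ \bar C&&\text{for all }f,\bar\beta,\\
C_{\beta_1}(\lambda y_1.\cdots C_{\beta_l}(\lambda y_l.\ R(\bar y))\cdots)&\ \Rightarrow\ \mathsf{Ref}\ \bar C&&\text{for all }R\text{ and }\bar\beta\notin R^{\mathfrak B}.
\end{aligned}
$$
The goal is $\mathsf{Ref}\ \emptyset\cdots\emptyset$. A finite set $Z\subseteq B\times A$ determines a vector of arguments. Call $Z$ *good* if $\mathsf{Ref}$ is false on that vector. By monotonicity, subsets of good sets are good.

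Suppose $\gamma$, viewed as a subset of $B\times A$, satisfies (A1)–(A3). By induction, every Kleene iterate of $\mathsf{Ref}$ is false on every finite $Z\subseteq\gamma$. The three conditions deal with the three kinds of clause, respectively. So the goal is safe.

Conversely, suppose the empty set is good. By Zorn's lemma there is a maximal $\gamma\subseteq B\times A$ all of whose finite subsets are good. The third kind of clause gives (A3). The second kind, together with maximality, gives (A2).

For (A1), suppose $a$ is not covered. By maximality, for each $\beta$ there is a finite $Z_\beta\subseteq\gamma$ such that $Z_\beta\cup\{(\beta,a)\}$ is not good. The first clause then shows that $\bigcup_\beta Z_\beta$ is not good, a contradiction. ∎

**Theorem 5.4.** *For a first-order theory $T$ over $\Sigma$, the problem $\mathrm{HoCHC}(T)$ is decidable if and only if all of the following hold:*

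1. *finite abstraction is complete for $T$;*
2. *the finite abstractions of models of $T$ are recursively enumerable;*
3. *the first-order goals entailed by $T$ are recursively enumerable.*

*Proof.* Suppose the problem is decidable. Theorem 5.2 gives (1), and Lemma 5.3 gives (2). Condition (3) holds because first-order goals are goals.

Conversely, assume (1)–(3) and let $G$ be given. Run two searches in parallel.

The first evaluates $G$ in each finite abstraction, looking for one in which $G$ is safe. Evaluation is effective because every type is finite there. By (1) and Lemma 2.3, this search succeeds exactly when $G$ is safe in some model of $T$.

The second looks for an $m$ with $T\models G_m$. By Lemma 2.1 and first-order compactness, it succeeds exactly when $G$ is true in every model of $T$. ∎

## 6 Application to MSL Constraints

Let $\mathcal T$ be the set of finite trees over a finite ranked alphabet that contains a constant. Let $\mathcal R$ be a finite family of relations on $\mathcal T$, and let $\mathfrak T_{\mathcal R}$ be the term algebra equipped with them.

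An instance of $\mathrm{HOMSL}[\mathcal R]$ is a HoCHC instance that may also use shallow linear heads $P\,(f\,\bar y)$, where $P:\iota\to o$ and the variables $\bar y$ are distinct. Instances are interpreted over $\mathfrak T_{\mathcal R}$. This is the fragment $\mathrm{HOMSL}(1)$ of Jochems et al. [2023], which has higher-order predicates and first-order constructors, with atoms $R(\bar t)$ allowed in bodies.

**Lemma 6.1.** *From an instance $I$ one can compute a goal $G_I$ such that, for every interpretation $\mathcal R$ of the relation symbols, $I$ is satisfiable over $\mathfrak T_{\mathcal R}$ exactly when $G_I$ is safe in $\mathfrak T_{\mathcal R}$.*

The proof is in Appendix B.

### 6.1 Regular over-approximation

A relation on $\mathcal T$ is *recognisable* if it is the inverse image of a relation under a homomorphism into a finite algebra. Equivalently, it is a finite union of products of regular tree languages. Such relations can be defined by MSL clauses.

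If all relations in $\mathcal R$ are recognisable, then $\mathrm{HOMSL}[\mathcal R]$ is decidable. Indeed, $\mathfrak T_{\mathcal R}$ then has a finite quotient that satisfies the same first-order goals. By Lemma 2.1 it satisfies the same goals, and Lemma 6.1 applies.

**Theorem 6.2.** *Suppose $\mathrm{HOMSL}[\mathcal R]$ is decidable. For every satisfiable instance $I$ there are recognisable relations $R'\supseteq R$, one for each $R\in\mathcal R$, such that $I$ stays satisfiable when each $R$ is replaced by $R'$.*

*Proof.* The problem $\mathrm{HoCHC}(\mathfrak T_{\mathcal R})$ is a special case of $\mathrm{HOMSL}[\mathcal R]$, so it is decidable. By Theorem 5.1, $G_I$ is safe in a finite abstraction $\mathfrak B$ of $\mathfrak T_{\mathcal R}$, with some map $\gamma$.

Let $\eta:\mathcal T\to B$ evaluate trees in $\mathfrak B$, and put $R'=\eta^{-1}(R^{\mathfrak B})$. By (A2) and induction, $t\in\gamma(\eta(t))$ for every tree $t$. So $R\subseteq R'$ by (A3).

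The map $\beta\mapsto\eta^{-1}(\beta)$ makes $\mathfrak B$ a finite abstraction of $\mathfrak T_{\mathcal R'}$. By Lemma 2.3, $G_I$ is safe in $\mathfrak T_{\mathcal R'}$. Lemma 6.1 completes the proof. ∎

For example, apply the theorem to $R_1(x)\wedge R_2(x)\Rightarrow\mathsf{false}$. Adding any two disjoint tree languages that no regular language separates makes satisfiability undecidable.

### 6.2 Classification of constraints

Call $K\subseteq\mathcal T^l$ *generable* if $[K]$ is the denotation of a closed term without relation symbols.

**Corollary 6.3.** *Suppose the complement of every $R\in\mathcal R$ is generable. Then $\mathrm{HOMSL}[\mathcal R]$ is decidable if and only if every $R\in\mathcal R$ is recognisable.*

*Proof.* One direction was noted above. For the other, let $g$ generate the complement of $R$. The goal $g\,(\lambda\bar x.\,R(\bar x))$ is safe. By Theorem 6.2, it stays safe for some recognisable $R'\supseteq R$. The denotation of $g$ is unchanged, so $R'$ misses the complement of $R$. Hence $R'=R$. ∎

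The hypothesis covers the following constraints.

- **Disequality.** Its complement is generated by $\lambda k.\,\exists x.\,k\,x\,x$. It is not recognisable when $\mathcal T$ is infinite, so the theorem of Seidl and Reuß does not extend to all orders.
- **Tree-automatic relations.** These are closed under complement, and each is generable. Use one generator for each automaton state and each set of components present at a node. A transition calls the generators for the children and applies the root symbols to their results.
- **Deterministic context-free languages**, with words read as unary trees. The complement is context-free. A grammar gives a generator with one predicate of type $\iota\to E$ per nonterminal, which prepends any word derived from that nonterminal.

When negated atoms are available, the classification holds over every structure.

**Corollary 6.4.** *Suppose the complement of each relation $R$ of $\mathfrak A$ is denoted by a closed term $\overline R$. Then $\mathrm{HoCHC}(\mathfrak A)$ is decidable if and only if $\mathfrak A$ has a congruence of finite index under which all its relations are invariant.*

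*Proof.* Given such a congruence, the finite quotient satisfies the same goals as $\mathfrak A$.

Conversely, suppose the problem is decidable. By Theorem 5.1, the safe goal $\bigvee_R\exists\bar x.\ R(\bar x)\wedge\overline R\,\bar x$ is safe in some finite abstraction $\mathfrak B$. Put $a\sim a'$ if $a$ and $a'$ satisfy the same atomic formulas with parameters. Replacing one argument at a time shows that $\sim$ is a congruence and that the relations are invariant.

Let $a,a'\in\gamma(\beta)$. Suppose an atom $R(\bar t)$ holds at $(a,\bar p)$ and fails at $(a',\bar p)$. Choose $\pi_i$ with $p_i\in\gamma(\pi_i)$. By Lemma 2.3, both $R(\bar t)$ and $\overline R\,\bar t$ hold in $\mathfrak B$ at $(\beta,\bar\pi)$, which contradicts safety. So each $\gamma(\beta)$ lies within one class, and $\sim$ has at most $|B|$ classes. ∎

For $\mathfrak A=\mathfrak T_{\mathcal R}$, the condition says that all relations are recognisable.

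### 6.3 Limits of the classification

Theorem 6.2 fails for first-order clauses, as the disequality example of Section 1.1 shows. The hypotheses on complements in the two corollaries are also needed.

**Proposition 6.5.** *Over the trees built from zero and successor, there is a non-regular set $R\subseteq\mathbb N$ such that $\mathrm{HOMSL}[\{R\}]$ is decidable.*

*Proof.* Enumerate the goals as $G^0,G^1,\dots$. We compute numbers $s_0<s_1<\cdots$ in stages.

At stage $j$, the set $R_j=\mathbb N\setminus\{s_0,\dots,s_{j-1}\}$ is regular, so we can decide whether $G^j$ is true with $R_j$. If it is, Lemma 2.1 shows that it is true with some finite $F_j\subseteq R_j$, which we find by search. Otherwise put $F_j=\emptyset$. Choose $s_j$ greater than every element of $F_0\cup\dots\cup F_j$ and, if $j>0$, greater than $2s_{j-1}$.

Let $R=\mathbb N\setminus\{s_0,s_1,\dots\}$. Then $F_j\subseteq R\subseteq R_j$. By monotonicity, the answer computed at stage $j$ is correct for $R$. Lemma 6.1 now gives decidability. The complement of $R$ is infinite and has unbounded gaps, so $R$ is not regular. ∎

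## 7 Conclusion and Related Work

When all simple types are allowed, satisfiability of Horn clauses over a background theory is decidable only if finite abstraction is complete for that theory. Over first-order trees, every decidable extension of higher-order MSL by constraint relations therefore admits regular certificates of satisfiability.

**Order.** We have not optimised the constant $d$. Our theorem does not classify the problem at very low orders, and we do not know whether decidability at some fixed order implies decidability at all orders.

### Related work

**MSL and its extensions.** The starting point for this work is Jochems et al. [2023]. Their elimination of existentials suggested $\mathsf{Ex}$, and their translation into recursion schemes suggested Lemma 6.1. At first order, Seidl and Reuß [2011] add disequalities, and Teucke and Weidenbach [2017] add non-Horn clauses and straight dismatching constraints. Kostyukov et al. [2021] use regular invariants as an incomplete method for Horn clauses over algebraic data types.

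**Higher-order constraints.** Ong and Wagner [2019] prove decidability for finite domains and for a fragment that reduces to them. Cathcart Burn et al. [2021] show that unrestricted higher-order limit Datalog is undecidable, and they recover decidability by restricting types. Jin and Mathur [2026] study first-order theories generated by recursion schemes and prove undecidability for equality with uninterpreted functions. These undecidability results concern particular theories, whereas Theorem 5.2 applies to every theory for which finite abstraction is incomplete.

**Maximality of regularity.** The results closest in form to ours come from language theory. Zetzsche, Kuske and Lohrey [2017] obtain the arithmetical hierarchy from any non-regular language, using Boolean operations and rational transductions. Bojańczyk et al. [2020] show that monadic second-order logic over $\omega$-words becomes undecidable on adding any non-regular language with a neutral letter. Both settings provide complementation, so they correspond to the situation of Corollary 6.4. Without it, non-regularity is not enough (Proposition 6.5), and completeness of abstraction takes its place.

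**Arithmetic in program logics.** Lipton [1977] and Clarke, German and Halpern [1983] construct arithmetic inside interpretations in which programs reach unboundedly many states. Those arguments use first-order assertions with equality and negation. Reductions from Diophantine equations to problems about higher-order programs are also known; see Kobayashi, Dal Lago and Grellois [2019]. The step added here is the construction of Sections 3 and 4, which obtains a comparison on numerals from the failure of finite abstraction alone.

## A Supporting Material for Section 2

*Proof of Lemma 2.1.* Part (1) is by induction on $s$, for all valuations. Every construct other than $\mu$ preserves suprema of increasing chains, whatever set $\exists$ ranges over.

For $\mu$, suppose continuous maps $F_m$ increase to $F$. Then $F_m^m(\bot)$ increases with $m$, and
$$\sup_m F_m^m(\bot)=\sup_j\sup_m F_m^j(\bot)=\sup_j F^j(\bot).$$
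The last expression is the least fixed point of $F$.

For part (2), $H\langle\underline m\rangle$ is simply typed and contains no $\mu$, so it has a normal form. A normal term of type $o$ whose free variables all have type $\iota$ cannot be headed by a variable. It is therefore an atom, a truth constant, a conjunction, a disjunction or an existential. Its immediate subformulas again have only free variables of type $\iota$, so the claim follows by induction. ∎

## B Supporting Material for Section 6

*Proof of Lemma 6.1.* Let $M_1,\dots,M_j$ be the predicates that have a clause with a pattern head. By instantiating variable heads with each constructor, we may assume that all their clauses have pattern heads.

Replace each head $M_i\,(f\,\bar y)$ by $M_{i,f}\,\bar y$, where $M_{i,f}$ is a fresh predicate. In bodies, read $M_i$ as the function $f(\bar t)\mapsto M_{i,f}\,\bar t$. This gives an equivalent system of equations $\bar P=F(\bar P)$, in which $\bar P$ includes the $M_{i,f}$.

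**The transformation.** We annotate each tree with the truth values of the $M_i$. Replace each variable $x:\iota$ by a vector $x^+=(x,x^1,\dots,x^j)$ with $x^i:o$, and adjust the types by currying. Leave atoms $R(\bar t)$ unchanged, and put
$$
\begin{gathered}
f(\bar t)^+=\big(f(\bar t),\ M_{1,f}\,\bar t^+,\ \dots,\ M_{j,f}\,\bar t^+\big),\qquad M_i^+=\lambda x^+.\ x^i,\\
(\exists x.\,H)^+=\mathsf{Tree}\,(\lambda x^+.\,H^+),\\
\mathsf{Tree}=\mu e.\,\lambda k.\bigvee_f e\,(\lambda x_1^+.\cdots e\,(\lambda x_l^+.\ k\ f(\bar x)^+)\cdots).
\end{gathered}
$$
The other constructs are treated homomorphically. Under any interpretation of the $M_{i,f}$, the term $\mathsf{Tree}$ quantifies over the values of $t^+$ for $t\in\mathcal T$.

The result has no pattern matching, so it determines a goal $G_I$. Let $\bar P$ and $\bar P^+$ be the least solutions of the two systems. We compare them using two logical relations, extended to function types in the usual way. Both are closed under suprema of increasing chains.

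**From the original system to the transformed one.** At type $o$, use $\le$. Relate each tree $t$ to the value of $t^+$ under $\bar P^+$. Constructors, atoms and quantifiers respect this relation.

Suppose a Kleene iterate of the original system is related to $\bar P^+$. Its value for $M_i\,(f(\bar t))$ is its value for $M_{i,f}\,\bar t$, which is at most the $i$-th annotation of $f(\bar t)^+$. So $M_i$ is related to $M_i^+$. By induction on terms, the next iterate is related to $\bar P^+$.

The bottom iterate is related to $\bar P^+$, and hence so is $\bar P$. Thus, if $I$ is unsatisfiable, $G_I$ is true.

**From the transformed system to the original one.** At type $o$, use $\ge$. Relate $t$ to every vector $(t,v^1,\dots,v^j)$ such that $v^i\le M_i\,t$ under $\bar P$ for all $i$. Then $M_i$ is related to $M_i^+$ by definition, and atoms respect the relation.

Suppose $\bar P$ is related to a Kleene iterate of the transformed system. On related arguments, the $i$-th annotation that this iterate computes for $f(\bar t)$ is at most $M_{i,f}\,\bar t=M_i\,(f(\bar t))$. So constructors respect the relation. Each tree $t$ is therefore related to $t^+$, and $\exists$ is related to $\mathsf{Tree}$. By induction on terms, $\bar P$ is related to the next iterate.

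Since $\bar P$ is related to the bottom iterate, it is related to $\bar P^+$. Thus, if $G_I$ is true, $I$ is unsatisfiable. ∎
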